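\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{proofa}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathrm{SO}(3)}
\newcommand{\Rot}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Linear Proof of Almost Global Stability for a Cascade Inertial Navigation Observer under Uniform Observability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary, self-contained proof of the stability theorem of Benahmed, Hamel and Berkane for an inertial navigation observer in which a Kalman--Bucy estimator drives a complementary filter on $\so$. The theorem states that the cascade is almost globally asymptotically stable when its linear model is uniformly observable, in the usual setting of exact measurements, bounded continuous coefficients and uniformly positive definite weights. We show that the attitude error, with the full coupling to the first stage included, is represented exactly by a linear differential equation for an unnormalized quaternion. One Gr\"onwall estimate then gives both stability and almost global convergence. The attitude gains must be positive but need not be distinct. For each initial error of the first stage, the initial attitudes that fail to converge form exactly one projective plane in $\so$.
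\end{abstract}

\section{Introduction}
An aided inertial navigation system estimates the position, velocity and attitude of a vehicle from inertial data and external measurements. Benahmed, Hamel and Berkane \cite{BHB} treat many sensor configurations with one observer in two stages. A Kalman--Bucy estimator for a Linear Time-Varying (LTV) model supplies an unconstrained estimate of the attitude matrix, and a complementary filter \cite{Mahony} turns it into a rotation. Their main result, \cite[Theorem~1]{BHB}, is that uniform observability and three distinct positive attitude gains make the cascade Almost Globally Asymptotically Stable (AGAS).

Exponential convergence of the first stage is classical; see, \textit{e.g.,} \cite{HS}. The difficulty is to show that its transient cannot steer a set of positive measure to the undesired equilibria of the second stage. For this step, \cite{BHB} refers to earlier proofs, including \cite{WBT}, and to the almost global Input-to-State Stability (ISS) of the filter \cite{WT}. The ISS route needs a Lyapunov function, a list of the undesired equilibria, and a check that they are isolated and exponentially unstable. It then applies the robustness theorem of Angeli and Praly \cite{AP} and the cascade theorem of Angeli \cite{Angeli}. Distinct gains serve to isolate the equilibria. This route remains in use for related observers \cite{BTFB}. For a similar cascade, \cite{Melis} states AGAS with no explicit distinctness condition, again by appeal to an earlier theorem.

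Two direct analyses are closest to the present one. Berkane and Tayebi \cite[Theorem~1]{BT} solved the \emph{unperturbed} filter by showing that its Rodrigues vector obeys a linear equation. That vector is undefined at rotations of angle $\pi$, which the perturbed error can cross. Recently, Bouazza, Berkane and Hamel \cite[Theorem~1]{BBH} treated a cascade with a \emph{reduced} attitude on the two-sphere without ISS. They fix the initial linear error, apply Barbalat's lemma, show that at most one solution tends to the single repelling point, and conclude by Fubini's theorem. We use the same first and last steps. On $\so$, however, a whole surface of solutions fails to converge, so a different argument is needed in between.

The contribution of this paper is a proof in which both stages are linear. An unnormalized quaternion, which is the Rodrigues vector in homogeneous coordinates, has no singularity and satisfies a linear equation even under the perturbation. Every solution of this equation tends to a real number, and the attitude converges whenever that number is nonzero. Since the number depends linearly on the initial quaternion, only a hyperplane is lost. The attitude analysis uses no ISS or cascade theorem, no invariant manifolds, no Barbalat or LaSalle argument, and no classification of equilibria.

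The ingredients have classical sources. The coefficient of our linear equation is, up to scaling and a shift, Davenport's matrix from static attitude determination \cite{Shuster}. That Rayleigh quotient flows are normalized linear flows is well known \cite{HM}, and related linearizations are used for synchronization models \cite{Lohe}. The limit argument is an elementary case of Levinson's asymptotic integration \cite{Levinson}. None of these results is assumed below, and a proof of the Kalman--Bucy estimate is also included.

\section{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\mathrm{vec}$ for column stacking. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $[a]_\times b=a\times b$.

A quaternion is written $u=\re u+\im u\in\R\oplus\R^3=\R^4$, with basis $1,e_1,e_2,e_3$ and conjugate $\bar u=\re u-\im u$. The quaternion product is written by juxtaposition. It satisfies $\|uw\|=\|u\|\|w\|$, and $ab=-a^\top b+a\times b$ for $a,b\in\R^3$. Each $u\neq0$ defines a rotation by $\Rot(u)a=uau^{-1}$, which is unchanged when $u$ is multiplied by a nonzero real number. The rotation of angle $\theta$ about a unit vector $n$ is $\Rot(\cos\frac\theta2+n\sin\frac\theta2)$. The map $\Rot$ sends the uniform measure on the unit sphere of $\R^4$ to the Haar measure on $\so$. Differentiating $uau^{-1}$ gives the usual kinematic formula
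\begin{equation}\label{eq:kinematics}
\tfrac{d}{dt}\Rot(u)=\Rot(u)\,[2\im(u^{-1}\dot u)]_\times ,
\end{equation}
which does not require $\|u\|=1$.

\section{Problem Formulation}\label{sec:problem}
We work in the setting of \cite{BHB}. Fix a trajectory, defined for all $t\ge0$, of
\begin{equation*}
\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times ,
\end{equation*}
where $p$, $v$ and $R\in\so$ are the position, velocity and attitude, $g$ is gravity, and $\omega$, $a^{\mathcal B}$ are the gyroscope and accelerometer signals. Let $x\in\R^{15}$ stack $R^\top p$, $R^\top v$ and the three vectors $z_i=R^\top e_i$. Then
\begin{equation}\label{eq:model}
\dot x=A(t)x+Ba^{\mathcal B},\qquad y=C(t)x,
\end{equation}
with $B=[0\ 1\ 0\ 0\ 0]^\top\otimes I_3$ and
\begin{equation*}
A(t)=\begin{bmatrix}0&1&0_{1\times3}\\0&0&g^\top\\0_{3\times1}&0_{3\times1}&0_{3\times3}\end{bmatrix}\otimes I_3-I_5\otimes[\omega]_\times .
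\end{equation*}
The matrix $C(t)$ is built from the measurements and does not depend on the estimates. Its form plays no role in the proof, so all the sensor models of \cite{BHB} are covered.

The first stage of the observer is
\begin{subequations}\label{eq:kalman}
\begin{align}
\dot{\hat x}&=A\hat x+Ba^{\mathcal B}+PC^\top Q(y-C\hat x),\\
\dot P&=AP+PA^\top-PC^\top QCP+M,
\end{align}
\end{subequations}
with a fixed symmetric $P(0)>0$. As in \cite{BHB}, $A$ and $C$ are continuous and bounded, and the symmetric weights $Q(t)$, $M(t)$ are uniformly positive definite. The weights are also continuous and bounded. This is the standard convention for the Riccati result \cite{HS} invoked in \cite{BHB}, where it is left implicit.

Let $\hat z_i$ be the block of $\hat x$ that estimates $z_i$, denoted $\hat e_i^{\mathcal B}$ in \cite{BHB}. The second stage, with $\hat R(0)\in\so$ and constant gains $\rho=(\rho_1,\rho_2,\rho_3)$, is
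\begin{subequations}\label{eq:filter}
\begin{align}
\dot{\hat R}&=\hat R[\omega+\hat R^\top\sigma_R]_\times,\\
\sigma_R&=\frac12\hat R\sum_{i=1}^3\rho_i[\hat z_i]_\times\hat R^\top e_i .
\end{align}
\end{subequations}
The errors are $\tilde x=x-\hat x$, whose last three blocks are $\tilde z_i=z_i-\hat z_i$, and $\tilde R=R\hat R^\top$.

\begin{definition}\label{def:UO}\textbf{(Uniform Observability)}
Let $\phi$ be the transition matrix of $A$. We call $(A,C)$ uniformly observable if, for some $\delta,\mu>0$, all $t\ge0$ and all $\xi\in\R^{15}$,
\begin{equation*}
\int_t^{t+\delta}\|C(\tau)\phi(\tau,t)\xi\|^2d\tau\ge\mu\delta\|\xi\|^2 .
\end{equation*}
\end{definition}

Our objective is to show that, under this condition, $(\tilde x,\tilde R)=(0,I_3)$ is AGAS. This means that it is Lyapunov stable and attracts all initial conditions outside a null set of $\R^{15}\times\so$, for the product of the Lebesgue and Haar measures.

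\section{Main Results}
We first prove the stability theorem, and then use the same estimate to describe the initial conditions that do not converge.

\subsection{Almost Global Stability on $\R^{15}\times\so$}
The error of the first stage satisfies $\dot{\tilde x}=(A-PC^\top QC)\tilde x$, whatever $\hat R$ may be. We need only the following classical fact about it, which is also the starting point in \cite{BHB}.

\begin{lemma}\label{lem:kalman}
In the setting of Section~\ref{sec:problem}, let $(A,C)$ be uniformly observable. Then $P$ exists for all $t\ge0$, and there are $c,\lambda>0$ such that every solution satisfies
\begin{equation}\label{eq:decay}
\|\tilde x(t)\|\le c\,e^{-\lambda(t-s)}\|\tilde x(s)\|,\qquad t\ge s\ge0 .
\end{equation}
\end{lemma}
\begin{proofa}
See Appendix~A.
\end{proofa}

The next statement is \cite[Theorem~1]{BHB} without the requirement that the gains be distinct.

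\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $(A,C)$ be uniformly observable and let $\rho_1,\rho_2,\rho_3>0$. Then the equilibrium $(\tilde x,\tilde R)=(0,I_3)$ of the error dynamics of \eqref{eq:model}--\eqref{eq:filter} is AGAS.
\end{theorem}

\begin{proofa}
Fix $\tilde x(0)$. This determines the signals $b_i:=R\hat z_i=e_i-R\tilde z_i$, independently of $\tilde R(0)$.

\emph{Step 1: a linear equation for the attitude error.}
By \eqref{eq:filter},
\begin{equation}\label{eq:error}
\dot{\tilde R}=\tilde R[-\sigma_R]_\times,\qquad
\sigma_R=\frac12\sum_{i=1}^3\rho_i(\tilde R^\top b_i)\times e_i .
\end{equation}
Consider the linear equation in $\R^4$
\begin{equation}\label{eq:linear}
\dot u=-\frac14\sum_{i=1}^3\rho_i\,(u+b_i\,u\,e_i).
\end{equation}
A nonzero solution never vanishes, and it satisfies
\begin{align*}
2\im(u^{-1}\dot u)&=-\frac12\sum_i\rho_i\im\big((u^{-1}b_iu)\,e_i\big)\\
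&=-\frac12\sum_i\rho_i\,(\Rot(u)^\top b_i)\times e_i .
\end{align*}
By \eqref{eq:kinematics}, $\Rot(u)$ solves \eqref{eq:error}. By uniqueness, $\tilde R=\Rot(u)$ holds at all times once it holds at one time.

\emph{Step 2: the estimate.}
The map $u\mapsto u+e_iue_i$ sends $1$ and $e_i$ to zero, and sends $e_j$ to $2e_j$ for $j\ne i$. Hence \eqref{eq:linear} reads $\dot u=-Lu+\Delta(t)u$, where
\begin{align*}
L&=\tfrac12\,\mathrm{diag}(0,\ \rho_2+\rho_3,\ \rho_1+\rho_3,\ \rho_1+\rho_2),\\
\Delta(t)u&=\frac14\sum_i\rho_i\,(R\tilde z_i)\,u\,e_i .
\end{align*}
Since $\|\Delta\|\le\frac14\|\rho\|\|\tilde x\|$, \eqref{eq:decay} gives $\int_s^\infty\|\Delta\|\le k\|\tilde x(s)\|$ with $k=c\|\rho\|/(4\lambda)$. Put $\varepsilon(s)=e^{k\|\tilde x(s)\|}-1$, which tends to zero as $s\to\infty$.

As $L\ge0$, we have $\frac{d}{dt}\|u\|\le\|\Delta\|\|u\|$. Thus $\|u(\tau)\|\le\|u(s)\|\exp\int_s^\tau\|\Delta\|$ for $\tau\ge s$, and $u$ is bounded. Variation of constants now gives, for $t\ge s\ge0$,
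\begin{equation}\label{eq:key}
\begin{aligned}
\|u(t)-e^{-L(t-s)}u(s)\|&\le\int_s^t\|\Delta(\tau)\|\|u(\tau)\|\,d\tau\\
&\le\varepsilon(s)\|u(s)\| .
\end{aligned}
\end{equation}

\emph{Step 3: stability.}
If $\tilde R(s)$ has angle $\theta\in[0,\pi]$, represent it by a unit quaternion $u(s)$ with $\|u(s)-1\|\le\theta/2$. The matrix $e^{-L(t-s)}$ fixes $1$ and has norm one, so \eqref{eq:key} yields
\begin{equation*}
\|u(t)-1\|\le\theta/2+e^{k\|\tilde x(s)\|}-1,\qquad t\ge s .
\end{equation*}
Together with \eqref{eq:decay} and the continuity of $\Rot$ at $1$, this proves stability, uniformly in the initial time $s$.

\emph{Step 4: almost global convergence.}
As $t\to\infty$, $e^{-L(t-s)}u(s)\to\re u(s)$. By \eqref{eq:key}, any limit point $\ell$ of the bounded solution $u$ therefore satisfies
\begin{equation}\label{eq:limit}
\|\ell-\re u(s)\|\le\varepsilon(s)\|u(s)\|\qquad\text{for all }s\ge0 .
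\end{equation}
The right side tends to zero, so $\ell=\lim_{s\to\infty}\re u(s)$. Thus the limit point is unique and real, and $u(t)\to\ell$.

Because \eqref{eq:linear} is linear, $\ell$ is a linear functional of $u(0)$. This functional is not zero: choose $s$ with $\varepsilon(s)<1$ and apply \eqref{eq:limit} to the solution with $u(s)=1$. Its kernel is therefore a hyperplane, and for $u(0)$ outside it,
\begin{equation*}
\tilde R(t)=\Rot(u(t))\to\Rot(\ell)=I_3 .
\end{equation*}
A hyperplane meets the unit sphere in a null set. So, for each $\tilde x(0)$, almost every $\tilde R(0)$ gives $(\tilde x,\tilde R)\to(0,I_3)$. The pairs $(\tilde x(0),\tilde R(0))$ for which this fails form a Borel set, since solutions are continuous in time and in the initial data. By Fubini's theorem this set is null.
\end{proofa}

The proof uses the first stage only through \eqref{eq:decay}. It therefore applies to any other continuous observer gain that is independent of the estimates and for which \eqref{eq:decay} holds.

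\subsection{Structure of the Exceptional Set}
The following refinement is not needed for Theorem~\ref{thm:main}. It shows that the hyperplane of Step~4 is exactly the set on which convergence fails.

\begin{lemma}\label{lem:exceptional}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\tilde x(0)$ there is $R_*\in\so$ with the following properties.
\begin{itemize}
\item[$(i)$] If $\tr(R_*^\top\tilde R(0))\ne-1$, then $\tilde R(t)\to I_3$ exponentially, with a prefactor that depends on the initial errors.
\item[$(ii)$] If $\tr(R_*^\top\tilde R(0))=-1$, then the rotation angle of $\tilde R(t)$ tends to $\pi$.
\end{itemize}
\end{lemma}
\begin{proofa}
See Appendix~B.
\end{proofa}

Geometrically, the rotations of trace $-1$ are the half-turns, which form a projective plane. They are the exceptional set of the unperturbed filter \cite{BT}. Lemma~\ref{lem:exceptional} says that the transient of the first stage, however large, only translates this set by a rotation $R_*$.

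\section{Application: GPS and Single Landmark Measurements with Equal Gains}
The simulations in \cite{BHB} use $\rho_1=\rho_2=\rho_3=100$, a choice excluded by the theorem stated there. We check that Theorem~\ref{thm:main} covers their GPS--landmark configuration when the measurements are exact and uninterrupted. In that example $\omega$ is bounded and continuous, the weights are constant, $g=9.81e_3$, the landmark is at $p_0=2e_1$, and
\begin{align*}
p(t)&=\big[\cos5t,\ \tfrac14\sin10t,\ -\tfrac{\sqrt3}{4}\sin10t\big]^\top,\\
C(t)&=\begin{bmatrix}-1&0&p(t)^\top\\-1&0&p_0^\top\end{bmatrix}\otimes I_3 .
\end{align*}
After multiplication by the orthogonal matrix $I_5\otimes R$, a solution of $\dot\xi=A\xi$ has the form $(r,\dot r,\mathrm{vec}\,Z)$, where $Z\in\R^{3\times3}$ is constant and $\ddot r=Zg$. Moreover,
\begin{equation*}
\|C\xi\|^2=\|Zp-r\|^2+\|Zp_0-r\|^2 .
\end{equation*}
Suppose that this vanishes on $[t,t+2\pi/5]$. Then $r$ is constant, so $Zg=0$, and $Z(p(\tau)-p_0)=0$ throughout the interval. The vectors $g$ and $p(\tau)-p_0$ span $\R^3$, so $Z=0$ and $r=0$.

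The integral of $\|C\xi\|^2$ over this interval is thus a positive definite quadratic form in $(r(t),\dot r(t),Z)$. Its coefficients are continuous and periodic in $t$, so it is uniformly positive definite. Hence $(A,C)$ is uniformly observable, and Theorem~\ref{thm:main} applies.

\section{Conclusion}
The attitude error of the observer in \cite{BHB} is the image of a linear system in $\R^4$. Under uniform observability, this system is an integrable perturbation of a constant diagonal system with one neutral mode and three decaying modes. Almost global stability then follows from the single estimate \eqref{eq:key}, for all positive attitude gains, and the same estimate identifies the exceptional set. The argument relies on the first stage being independent of $\hat R$. It does not address designs that feed the attitude estimate back, for instance to correct a gyroscope bias.

\section*{Appendix}

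\subsection{Proof of Lemma~\ref{lem:kalman}}
The argument is the standard one, based on two-sided bounds for $S=P^{-1}$. Choose $m>0$ with $Q\ge mI$ and $M\ge mI$. The positive constants $c_j$ below do not depend on time.

\emph{Upper bound.} As long as $P$ exists and is positive definite,
\begin{equation}\label{eq:inverse}
\dot S=-SA-A^\top S+C^\top QC-SMS .
\end{equation}
Taking traces and using $\tr(S^2)\ge(\tr S)^2/15$, we get
\begin{align*}
\tfrac{d}{dt}\tr P&\le c_1(1+\tr P),\\
\tfrac{d}{dt}\tr S&\le c_1(1+\tr S)-\tfrac{m}{15}(\tr S)^2 .
\end{align*}
The first inequality bounds $P$ on bounded intervals, and the second gives $S\le\beta I$ for a constant $\beta$. Thus $P$ exists and is positive definite for all $t\ge0$.

\emph{Lower bound.} On $[t,t+\delta]$, let $\xi$ solve $\dot\xi=A\xi+MS\xi$ with an arbitrary terminal value, and define $J\ge0$ by
\begin{equation*}
J^2=\int_t^{t+\delta}\big(\|C\xi\|^2+\|S\xi\|^2\big)\,d\tau .
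\end{equation*}
By \eqref{eq:inverse}, $\frac{d}{d\tau}(\xi^\top S\xi)=\xi^\top(C^\top QC+SMS)\xi$, so
\begin{equation}\label{eq:energy}
(\xi^\top S\xi)(t+\delta)\ge mJ^2 .
\end{equation}
Since $A$ and $M$ are bounded, variation of constants and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:free}
\|\xi(\tau)-\phi(\tau,t)\xi(t)\|\le c_2J,\qquad\tau\in[t,t+\delta].
\end{equation}
Definition~\ref{def:UO}, the boundedness of $C$ and the triangle inequality in $L^2(t,t+\delta)$ then yield
\begin{equation*}
\sqrt{\mu\delta}\,\|\xi(t)\|\le\|C(\cdot)\phi(\cdot,t)\xi(t)\|_{L^2}\le c_3J .
\end{equation*}
Using \eqref{eq:free} again, $\|\xi(t+\delta)\|\le c_4J$. As $\xi(t+\delta)$ is arbitrary, \eqref{eq:energy} gives $S(t+\delta)\ge mc_4^{-2}I$. Since $S$ is continuous and positive definite on $[0,\delta]$, there is $\alpha>0$ with $S(t)\ge\alpha I$ for all $t\ge0$.

\emph{Decay.} By \eqref{eq:inverse}, the function $V=\tilde x^\top S\tilde x$ satisfies
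\begin{equation*}
\dot V=-\tilde x^\top(C^\top QC+SMS)\tilde x\le-m\alpha V .
\end{equation*}
This proves \eqref{eq:decay} with $c=\sqrt{\beta/\alpha}$ and $\lambda=m\alpha/2$.

\subsection{Proof of Lemma~\ref{lem:exceptional}}
The angle--axis form of $\Rot(u)$ gives
\begin{equation*}
1+\tr\Rot(u)=\frac{4(\re u)^2}{\|u\|^2},\quad
\|\Rot(u)-I_3\|=\frac{2\|\im u\|}{\|u\|}.
\end{equation*}
Write the functional of Step~4 as $\ell=\re(\bar w\,u(0))$ with $w\ne0$, and set $R_*=\Rot(w)$. Since $R_*^\top\tilde R(0)=\Rot(\bar w\,u(0))$, its trace equals $-1$ exactly when $\ell=0$.

If $\ell=0$, then \eqref{eq:limit} gives $|\re u(s)|/\|u(s)\|\le\varepsilon(s)\to0$. Hence $\tr\tilde R(s)\to-1$, which proves $(ii)$.

If $\ell\ne0$, let $\gamma$ be the smallest positive eigenvalue of $L$. Taking $s=t/2$ in \eqref{eq:key} gives
\begin{equation*}
\|\im u(t)\|\le\big(e^{-\gamma t/2}+\varepsilon(t/2)\big)\|u(t/2)\| .
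\end{equation*}
The right side decays exponentially by \eqref{eq:decay}, while $\|u(t)\|\to|\ell|>0$. This proves $(i)$.

\end{document}
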